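\documentclass[12pt,leqno,a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\numberwithin{equation}{section}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{cor}[thm]{\bf Corollary}
\newtheorem{rem}[thm]{\bf Remark}

\title{Global control of $n$ heat equations coupled in cascade with surjective non-flat nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a cascade of $n$ parabolic equations with smooth nonlinear couplings and one localized control. If the couplings vanish at $0$ and are not flat there, we prove that the system is globally null controllable in a given time if and only if every coupling maps $\R$ onto $\R$. If they are nowhere flat, for instance analytic and nonconstant, the same condition characterizes global exact controllability to trajectories. No homogeneity, parity or monotonicity is required. Both results come from a theorem on triangular systems with surjective couplings: if a trajectory can be joined before the final time with $n$ controls, and if the couplings are smooth and not flat at one later point of that trajectory in the control region, then it can be joined with one control. The proof combines an approximation argument, a one-sided version of the return method and a nonlinear algebraic solvability.
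\end{abstract}

\section{Introduction}

Fix two integers $N\geq1$ and $n\geq2$, a time $T>0$, a bounded connected open set $\Omega\subset\R^N$ of class $C^2$ and a nonempty open set $\omega\subset\Omega$. The characteristic function of a set $E$ is written $\chi_E$. For $1\leq i\leq n$, let $A_i$ be a $C^\infty$ map from $\R^N$ to the symmetric positive definite $N\times N$ matrices, and set
\[
L_i\varphi:=\varphi_t-\dv(A_i\nabla\varphi).
\]
Given $g_1,\dots,g_{n-1}:\R\to\R$, this article deals with the cascade
\begin{equation}\label{cascade}
\left\{
\begin{array}{ll}
L_iy_i=g_i(y_{i+1})&\text{in }(0,T)\times\Omega,\quad 1\leq i\leq n-1,\\
L_ny_n=u\chi_\omega&\text{in }(0,T)\times\Omega,\\
y_1=\dots=y_n=0&\text{on }(0,T)\times\partial\Omega,
\end{array}
\right.
\end{equation}
whose state is $y=(y_1,\dots,y_n)$ and whose control is the scalar function $u$. The equations can be solved from the last to the first. Hence, for continuous $g_i$, a bounded initial datum and a bounded control determine a unique bounded solution on $[0,T]$.

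A smooth function of one variable is called \emph{flat} at a point if all its derivatives of order at least $1$ vanish there. Our main result is the following characterization.

\begin{thm}\label{thmain}
Assume that each $g_i$ belongs to $C^\infty(\R)$, vanishes at $0$ and is not flat at $0$. The following properties are equivalent.
\begin{itemize}
\item[(i)] $g_i(\R)=\R$ for every $i\in\{1,\dots,n-1\}$.
\item[(ii)] For every $y^0\in L^\infty(\Omega)^n$, there is $u\in L^\infty((0,T)\times\Omega)$ such that the solution of \eqref{cascade} with $y(0)=y^0$ satisfies $y(T)=0$.
\item[(iii)] For every $y^0\in L^\infty(\Omega)^n$, the states reached from $y^0$ at time $T$ with bounded controls are dense in $L^2(\Omega)^n$.
\end{itemize}
If, in addition, the $g_i$ are nowhere flat, these properties are also equivalent to the next one.
\begin{itemize}
\item[(iv)] For every $y^0\in L^\infty(\Omega)^n$ and every solution $y^*$ of \eqref{cascade} with bounded initial datum and bounded control, there is $u\in L^\infty((0,T)\times\Omega)$ such that the solution of \eqref{cascade} with $y(0)=y^0$ satisfies $y(T)=y^*(T)$.
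\end{itemize}
\end{thm}

For polynomial couplings vanishing at $0$, condition (i) says that all the degrees are odd. The lower order terms play no role.

Let us describe the earlier results on the control of such systems by one force.
\begin{itemize}
\item Linear cascades are null controllable when the coupling coefficients stay away from $0$ on a common open part of the control region \cite{dT,GBdT}. Semilinear systems with a controllable linearization are studied, for example, in \cite{GBPG,LM}. This approach does not apply at the origin of \eqref{cascade} if some $g_i'(0)$ vanishes.
\item For two equations with a cubic coupling, Coron, Guerrero and Rosier \cite{CGR} proved local null controllability by the return method of \cite{C92}.
\item Still for two equations, Le Balc'h \cite{LB} obtained global null controllability for every odd power, together with several variants, and a local result for couplings which vanish to an odd order. Le Balc'h and Takahashi \cite{LBT} proved local null controllability for odd powers in the presence of power-type reaction terms.
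\item The closest result is due to Coron and Guilleron \cite[Theorem 1]{CG}. It is property (ii) for $n=3$, $L_i=\partial_t-\Delta$ and $g_1(s)=g_2(s)=s^3$. Their proof gives a local result, which becomes global thanks to the homogeneity of the system. They conjectured the same for three equations and arbitrary odd powers \cite[Remark 4]{CG}.
\end{itemize}

Theorem~\ref{thmain} contains that conjecture, for any number of equations. Its main point, however, is that it is global for couplings which have no scaling invariance, even when the system is not controllable with small controls. Take $n=2$ and $g_1(s)=s^2+s^3$, which is nonnegative on $[-1,+\infty)$. Let $y^0_2=0$ and let $y_1^0\geq0$ be nonzero, as small as one likes. By the maximum principle, $y_1(T)\neq0$ unless $y_2$ goes below $-1$, which requires $\|u\|_{L^\infty}>1/T$. Nevertheless, by Theorem~\ref{thmain}, every bounded state of this system can be steered to $0$.

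We obtain Theorem~\ref{thmain} from a statement on the more general system
\begin{equation}\label{general}
Ly=f(t,x,y)+v\ \text{ for }x\in\Omega,\qquad y=0\ \text{ for }x\in\partial\Omega,
\end{equation}
where $Ly:=(L_1y_1,\dots,L_ny_n)$. We always assume that $f:[0,T]\times\overline\Omega\times\R^n\to\R^n$ is continuous and is Lipschitz in $y$ on bounded sets, uniformly in $(t,x)$. A \emph{trajectory with $n$ controls} on a subinterval of $[0,T]$ is a bounded solution $y$ of \eqref{general} with $v$ bounded and equal to $0$ for $x\notin\omega$. It is a \emph{trajectory with one control} if moreover $v_1=\dots=v_{n-1}=0$. We use two assumptions, for $(t,x)\in(0,T)\times\omega$ and $1\leq i\leq n-1$:
\begin{gather}
\label{triang}
f_i(t,x,y)\text{ depends only on }(t,x,y_1,\dots,y_{i+1}),\\
\label{onto}
s\mapsto f_i(t,x,y_1,\dots,y_i,s)\text{ maps $\R$ onto $\R$, for every }(y_1,\dots,y_i)\in\R^i.
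\end{gather}
Trajectories are continuous in the interior of their domain. We say that an interior point $(t,x)$, with $x\in\omega$, is \emph{of finite order} for a trajectory $y$ if $f$ is of class $C^\infty$ near $(t,x,y(t,x))$ and if the integers
\begin{equation}\label{order}
p_i(t,x):=\min\left\{p\geq1;\ \partial^p_{y_{i+1}}f_i(t,x,y(t,x))\neq0\right\},\quad 1\leq i\leq n-1,
\end{equation}
all exist. The point is \emph{regular} if they are all equal to $1$.

\begin{thm}\label{thtransfer}
Assume \eqref{triang} and \eqref{onto}. Let $T'\in(0,T)$, and let $y^*$ be a trajectory with one control on $[T',T]$ which has a point of finite order in $(T',T)\times\omega$. Let $y^0\in L^\infty(\Omega)^n$. If a trajectory with $n$ controls on $[0,T']$ goes from $y^0$ to $y^*(T')$, then a trajectory with one control on $[0,T]$ goes from $y^0$ to $y^*(T)$.
\end{thm}

There is no growth condition on $f$, and the equations may be fully coupled below the diagonal. In finite dimension, the global controllability of triangular systems under the surjectivity condition \eqref{onto} was studied by Korobov and Pavlichkov \cite{KP}. Theorem~\ref{thtransfer} may be viewed as a parabolic counterpart of their work.

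Three propositions enter its proof. The first one removes $n-1$ controls at the price of a small error.

\begin{prop}\label{papprox}
Assume \eqref{triang} and \eqref{onto}. Let $t_1\in(0,T]$, let $z$ be a trajectory with $n$ controls on $[0,t_1]$, and let $\varepsilon>0$. There is a trajectory $y$ with one control on $[0,t_1]$ such that $y(0)=z(0)$ and $\|y(t_1)-z(t_1)\|_{L^\infty}<\varepsilon$.
\end{prop}

The second one provides a nondegenerate trajectory which merges with the target.

\begin{prop}\label{pexit}
Assume \eqref{triang}, and let $T'$ and $y^*$ be as in Theorem~\ref{thtransfer}. There are $t_1\in(T',T)$ and $w\in C^\infty([t_1,T]\times\R^N)^n$, with compact support in $[t_1,T)\times\omega$, such that $y^*+w$ is a trajectory with one control on $[t_1,T]$ and has a regular point in $(t_1,T)\times\omega$.
\end{prop}

The third one is a local exact controllability result.

\begin{prop}\label{plocal}
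Assume \eqref{triang}. Let $\bar y$ be a trajectory with one control on $[t_1,T]$ which has a regular point in $(t_1,T)\times\omega$. There is $\eta>0$ such that, if $\|y^1-\bar y(t_1)\|_{L^\infty}<\eta$, then a trajectory with one control on $[t_1,T]$ goes from $y^1$ to $\bar y(T)$.
\end{prop}

The combination of a global approximate result with a local exact one is classical, see \cite{CF}. Proposition~\ref{pexit} is a form of the return method. As in \cite{CGR,CG}, we prescribe the first component by an exponentially vanishing profile and compute the other ones from the equations. In those papers the reference trajectory both starts and ends at $0$. This forces the coupling terms to change sign, and the main difficulty there is to extract smooth cube roots across their zeros. Here Proposition~\ref{papprox} allows the reference trajectory to start anywhere. Each component of $w$ can then keep a constant sign, so that this difficulty disappears and even orders of vanishing are allowed.

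Proposition~\ref{plocal} uses fictitious controls and algebraic solvability \cite{C92,GBPG,CL,CG}. We apply the latter directly to the nonlinear system, around a trajectory whose control is only bounded. The controllability result that we need for this is the following essentially classical one, in which every equation is controlled.

\begin{prop}\label{pfull}
Let $t_1<t_2$ and let $G$ be a nonempty open subset of $(t_1,t_2)\times\Omega$. Let $F(t,x,w)\in\R^n$ be measurable in $(t,x)$ and globally Lipschitz in $w\in\R^n$, uniformly in $(t,x)$, with $F(t,x,0)=0$. There is $C>0$ such that, for every $w^0\in L^\infty(\Omega)^n$, one can find a bounded $v$ with compact support in $G$ for which the solution of
\[
Lw=F(t,x,w)+v\text{ in }(t_1,t_2)\times\Omega,\quad w=0\text{ on }(t_1,t_2)\times\partial\Omega,\quad w(t_1)=w^0,
\]
satisfies $w(t_2)=0$ and $\|w\|_{L^\infty}\leq C\|w^0\|_{L^\infty}$. This also holds for $n=1$.
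\end{prop}

Propositions~\ref{papprox}, \ref{pexit} and \ref{plocal} are established in Sections~\ref{sapprox}, \ref{sexit} and \ref{slocal} respectively. Section~\ref{sfinal} contains the proofs of the two theorems and a corollary for fully coupled systems. Proposition~\ref{pfull} is proved in Appendix~\ref{app}.

\begin{rem}
The proof of the equivalence of (i) and (iii) works for all locally Lipschitz $g_i$. We do not know whether (i) implies (ii) for all smooth couplings vanishing at $0$, flat ones included. Our method gives no explicit bound on the control.
\end{rem}

\section{Proof of Proposition~\ref{papprox} (approximate controllability)}\label{sapprox}

We begin with conventions and standard facts used throughout the paper. The space $\R^n$ carries the maximum norm, $(e_1,\dots,e_n)$ is its canonical basis, and $\pi_R$ is the coordinatewise projection onto $[-R,R]^n$. We often write $f(y)$ for $f(t,x,y)$.

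The Dirichlet semigroup associated with $L_i$ is a contraction on $L^\infty(\Omega)$, and its norm from $L^q(\Omega)$ to $L^\infty(\Omega)$ is at most $Ct^{-N/(2q)}$ \cite{D}. Solutions are continuous in time with values in $L^2(\Omega)$ and satisfy Duhamel's formula.

For an open set $O\subset\R\times\R^N$ and an integer $m\geq0$, let $\mathcal H^m(O)$ be the local version of the parabolic H\"older space $H^{l,l/2}$ of \cite{LSU}, with $l=m+1/2$. It is stable under composition with smooth functions. The following interior regularity results hold, with the corresponding local estimates \cite[Chapters II--IV]{LSU}. If $\varphi\in L^2_{\loc}(O)$ and $2\leq q<\infty$, then
\begin{gather}
\label{Lq}
L_i\varphi\in L^q_{\loc}(O)\ \Rightarrow\ \varphi\in W^{2,1}_{q,\loc}(O),\\
\label{schauder}
L_i\varphi\in\mathcal H^m(O)\ \Rightarrow\ \varphi\in\mathcal H^{m+2}(O).
\end{gather}
Moreover $W^{2,1}_{q,\loc}(O)\subset\mathcal H^1(O)$ for large $q$.

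We need a stability estimate whose constant does not depend on the control.

\begin{lem}\label{lstab}
For every $R>0$ there is $C>0$ with the following property. Let $v$ and $d$ be bounded, and let $z$ be a solution of $Lz=f(z)+v+d$ on $[0,t_1]\subset[0,T]$ with Dirichlet boundary conditions. If $\|z\|_{L^\infty}\leq R$ and $C\|d\|_{L^{N+2}}\leq1$, then the solution $y$ of \eqref{general} with $y(0)=z(0)$ exists on $[0,t_1]$, and
\begin{equation}\label{stab}
\|y(t)-z(t)\|_{L^\infty}\leq C\|d\|_{L^{N+2}},\quad\forall t\in[0,t_1].
\end{equation}
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{lstab}.} Replace $f(y)$ by $f(\pi_{R+1}y)$, which is globally Lipschitz with some constant $\Lambda$. Then $y$ exists on $[0,t_1]$. Since $N+2>1+N/2$, Duhamel's formula and H\"older's inequality give
\[
\|y(t)-z(t)\|_{L^\infty}\leq\Lambda\int_0^t\|y(s)-z(s)\|_{L^\infty}\,ds+C_0\|d\|_{L^{N+2}}.
\]
Gronwall's lemma yields \eqref{stab} with $C=C_0e^{\Lambda T}$. Hence $\|y\|_{L^\infty}\leq R+1$, and $y$ solves the original equation.
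\cqfd

To prove Proposition~\ref{papprox}, we remove the controls one at a time. Let $i\leq n-1$, and assume that the control $v$ of $z$ satisfies $v_j=0$ for $j<i$. It is enough to find trajectories starting from $z(0)$, whose first $i$ controls vanish and whose final states are arbitrarily close to $z(t_1)$ in $L^\infty$.

By Lemma~\ref{lstab}, we may assume that $v_i$ vanishes outside a compact set $K\subset(0,t_1)\times\omega$. Let $c:=f_i(z)+v_i$ on $K$. We take a Borel representative of $c$ with $|c|\leq M$. The set
\[
E:=\{(t,x,z_1(t,x),\dots,z_i(t,x));\ (t,x)\in K\}
\]
is compact. By \eqref{onto}, for each $\xi\in E$ there are $s_\pm\in\R$ such that $f_i(\xi,s_-)<-M$ and $f_i(\xi,s_+)>M$, and these inequalities persist near $\xi$. A finite covering and the intermediate value theorem give $R>0$ such that
\[
[-M,M]\subset f_i(\xi,[-R,R]),\quad\forall\xi\in E.
\]
The smallest solution $s\in[-R,R]$ of $f_i(\xi,s)=c'$ is a lower semicontinuous, hence Borel, function of $(\xi,c')\in E\times[-M,M]$. Therefore there is a bounded measurable function $\psi$, equal to $0$ outside $K$, such that
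\begin{equation}\label{select}
f_i(z+\psi e_{i+1})=f_i(z)+v_i\quad\text{in }(0,t_1)\times\Omega.
\end{equation}

By mollification, choose $\psi^\ell\in C_c^\infty((0,t_1)\times\omega)$, uniformly bounded, with $\psi^\ell\to\psi$ in $L^{N+2}$. Set
\[
z^\ell:=z+\psi^\ell e_{i+1},\qquad r^\ell:=Lz^\ell-f(z^\ell).
\]
The $z^\ell$ are uniformly bounded and have the same initial and final values as $z$. Each $r^\ell$ is bounded and vanishes for $x\notin\omega$. By \eqref{triang}, $r^\ell_j=0$ for $j<i$. By \eqref{select},
\[
r_i^\ell=f_i(z+\psi e_{i+1})-f_i(z+\psi^\ell e_{i+1})\to0\quad\text{in }L^{N+2}.
\]
Apply Lemma~\ref{lstab} to $z^\ell$, with $d=r_i^\ell e_i$ and with the control $(0,\dots,0,r^\ell_{i+1},\dots,r^\ell_n)$. This control may be very large, but the constant in \eqref{stab} does not depend on $\ell$. For large $\ell$ we obtain the required trajectories, and Proposition~\ref{papprox} is proved.
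\cqfd

\section{Proof of Proposition~\ref{pexit} (the reference trajectory)}\label{sexit}

\textbf{Step 1: localization.} The points of finite order of $y^*$ in $(T',T)\times\omega$ form a nonempty open set, on which the functions $p_i$ of \eqref{order} are upper semicontinuous. Let $(t_0,x_0)$ be a point of this set where $p_1+\dots+p_{n-1}$ is minimal. Then each $p_i$ is constant in a neighborhood $O$ of $(t_0,x_0)$. After a translation, $x_0=0$. If all the $p_i$ are equal to $1$, we take $t_1\in(T',t_0)$ and $w=0$. So we assume that $p_m\geq2$ for some $m\leq n-1$.

We claim that $y^*$ is smooth in $O$, after shrinking $O$. Along $y^*$, the function $\partial^{p_m-1}_{y_{m+1}}f_m$ vanishes and its derivative with respect to $y_{m+1}$ does not. By the implicit function theorem and the continuity of $y^*$, the component $y^*_{m+1}$ is a smooth function of $(t,x,y_1^*,\dots,y_m^*)$. Hence $(y_1^*,\dots,y_m^*)$ solves a closed semilinear system with a smooth right-hand side. By \eqref{Lq} and \eqref{schauder}, $y_1^*,\dots,y_m^*$ are smooth. Now let $m\leq i\leq n-1$ and suppose that $y_1^*,\dots,y_i^*$ are smooth. Then $s=y^*_{i+1}(t,x)$ is a simple root of the smooth equation
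\[
\begin{array}{ll}
f_i(t,x,y_1^*,\dots,y_i^*,s)=L_iy_i^*&\text{if }p_i=1,\\[1mm]
\partial^{p_i-1}_{y_{i+1}}f_i(t,x,y_1^*,\dots,y_i^*,s)=0&\text{if }p_i\geq2.
\end{array}
\]
Thus $y^*_{i+1}$ is smooth, and the claim follows by induction.

By Taylor's formula, for $(t,x)$ near $(t_0,0)$, small $w\in\R^n$ and $1\leq i\leq n-1$,
\begin{equation}\label{taylor}
f_i(y^*+w)-f_i(y^*)=w_{i+1}^{p_i}h_i(t,x,w_{i+1})+\sum_{j=1}^iw_jk_{ij}(t,x,w_1,\dots,w_{i+1}),
\end{equation}
where $h_i$ and $k_{ij}$ are smooth and $h_i(t_0,0,0)\neq0$. Let $s_i\in\{-1,1\}$ be the sign of $h_i(t_0,0,0)$. We define signs, starting from the last one, by
\begin{equation}\label{signs}
\varepsilon_n:=1,\qquad\varepsilon_i:=-s_i\varepsilon_{i+1}^{p_i}.
\end{equation}
For $\theta\in\R$ and $\xi,\nu\in\R^i$, consider the equation in $\zeta$
\begin{equation}\label{implicit}
s_i\zeta^{p_i}h_i(t,x,\varepsilon_{i+1}\theta\zeta)-\varepsilon_i\sum_{j=1}^i\nu_jk_{ij}(t,x,\xi,\varepsilon_{i+1}\theta\zeta)=1.
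\end{equation}
At $(t,x,\theta,\xi,\nu)=(t_0,0,0,0,0)$ it has the simple root $|h_i(t_0,0,0)|^{-1/p_i}$. Near this point it therefore has a smooth solution $\zeta=Z_i(t,x,\theta,\xi,\nu)$, bounded above and below by positive constants.

Let $B_r$ be the open ball of $\R^N$ with center $0$ and radius $r$. We fix $r\in(0,1)$ so small that $[t_0-r,t_0]\times\overline{B_r}\subset O$ and that, for $(t,x)$ in a neighborhood of this set and the other variables small, \eqref{taylor} holds, the $Z_i$ are defined and the $h_i$ stay away from $0$.

\medskip
\textbf{Step 2: a class of functions stable under the operators $L_i$.} For $\delta\in(0,r)$, let $D_\delta:=(t_0-\delta,t_0)\times B_r$. On $D_\delta$ we set
\[
\tau:=t_0-t,\qquad\sigma:=r^2-|x|^2,\qquad\mu:=\frac1\tau+\frac1\sigma,\qquad\Phi:=\frac1{\tau^3}+\frac1\sigma.
\]
Note that $\Phi\geq\mu\geq1/\delta>1$. In what follows, $\delta$ is decreased finitely many times.

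For $m\in\R$, let $S^m$ be the space of the $a\in C^\infty(D_\delta)$ such that
\[
|\partial^\alpha_{t,x}a|\leq C_\alpha\mu^{m+|\alpha|}\quad\text{for every multi-index }\alpha.
\]
We call $a\in S^m$ \emph{elliptic of order $m$} if $a\geq c\mu^m$ for some $c>0$. The Leibniz and chain rules give the following properties.
\begin{itemize}
\item[(S1)] $S^mS^{m'}\subset S^{m+m'}$, and a derivative maps $S^m$ into $S^{m+1}$. The functions $1/\tau$ and $1/\sigma$ are in $S^1$. Functions which are smooth near $\overline{D_\delta}$ are in $S^0$.
\item[(S2)] If $a$ is elliptic of order $m$ and $s\in\R$, then $a^s$ is elliptic of order $ms$.
\item[(S3)] If $a\in(S^0)^k$ takes its values in a compact subset of an open set where $H$ is smooth, then $H(a)\in S^0$.
\item[(S4)] If $\kappa>0$ and $a\in S^m$, then $e^{-\kappa\Phi}a$ belongs to $S^{m'}$ for every $m'$, and its extension by $0$ is smooth on $(t_0-\delta,+\infty)\times\R^N$.
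\end{itemize}
For the last assertion, observe that $\mu\to+\infty$ at every boundary point of $D_\delta$ with $t>t_0-\delta$. Note also that an element of $S^{-4}$ is uniformly small on $D_\delta$ when $\delta$ is small.

\begin{lem}\label{lsymbol}
Let $\kappa>0$, let $1\leq i\leq n$ and let $a$ be elliptic of order $m$. After decreasing $\delta$, one has $L_i(e^{-\kappa\Phi}a)=-e^{-\kappa\Phi}b$, where $b$ is elliptic of order $m+4$.
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{lsymbol}.} A direct computation gives
\[
b=Pa-\kappa a\dv(A_i\nabla\Phi)-2\kappa A_i\nabla\Phi\cdot\nabla a-L_ia,
\]
with
\[
P:=\kappa\Phi_t+\kappa^2A_i\nabla\Phi\cdot\nabla\Phi=\frac{3\kappa}{\tau^4}+\frac{4\kappa^2A_ix\cdot x}{\sigma^4}\in S^4.
\]
Since $\nabla\Phi=2x/\sigma^2$ has its components in $S^2$, we have $b-Pa\in S^{m+3}$. If $|x|\geq r/2$, then $P\geq c(\tau^{-4}+\sigma^{-4})\geq c'\mu^4$. If $|x|\leq r/2$ and $\delta\leq3r^2/4$, then $\mu\leq2/\tau$, so again $P\geq c'\mu^4$. Thus $Pa$ is elliptic of order $m+4$. As $\mu\geq1/\delta$, so is $b$ for small $\delta$.
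\cqfd

\textbf{Step 3: construction of $w$.} Let
\[
\kappa_1:=1,\quad m_1:=0,\qquad\kappa_{i+1}:=\frac{\kappa_i}{p_i},\quad m_{i+1}:=\frac{m_i+4}{p_i}.
\]
We construct by induction functions
\begin{equation}\label{formw}
w_i=\varepsilon_ie^{-\kappa_i\Phi}a_i,\quad a_i\text{ elliptic of order }m_i,
\end{equation}
such that, on $D_\delta$,
\begin{equation}\label{eqw}
L_iw_i=f_i(y^*+w)-f_i(y^*),\quad1\leq i\leq n-1.
\end{equation}
We start with $a_1:=1$. Let $i\leq n-1$ and suppose that $w_1,\dots,w_i$ are known. By Lemma~\ref{lsymbol},
\[
L_iw_i=-\varepsilon_iE_i,\qquad E_i:=e^{-\kappa_i\Phi}b_i>0,
\]
with $b_i$ elliptic of order $m_i+4$. Define
\[
\theta:=E_i^{1/p_i},\qquad\nu_j:=\frac{w_j}{E_i}=\varepsilon_je^{-(\kappa_j-\kappa_i)\Phi}\frac{a_j}{b_i},\quad1\leq j\leq i.
\]
All the $\nu_j$ belong to $S^{-4}$. Indeed, if $\kappa_j>\kappa_i$, this follows from (S4). Otherwise $\kappa_j=\kappa_i$, so that $p_l=1$ for $j\leq l<i$ and $m_j\leq m_i$, and it follows from (S1) and (S2). By (S4), $\theta$ and $w_1,\dots,w_i$ belong to $S^{-4}$ too. Hence, for small $\delta$,
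\[
\zeta:=Z_i(t,x,\theta,w_1,\dots,w_i,\nu_1,\dots,\nu_i)
\]
is well defined and, by (S3), elliptic of order $0$. We set $w_{i+1}:=\varepsilon_{i+1}\theta\zeta$. It has the form \eqref{formw} with $a_{i+1}=b_i^{1/p_i}\zeta$. Multiplying \eqref{implicit} by $-\varepsilon_iE_i$ and using \eqref{signs}, we get
\[
w_{i+1}^{p_i}h_i(t,x,w_{i+1})+\sum_{j=1}^iw_jk_{ij}(t,x,w_1,\dots,w_{i+1})=-\varepsilon_iE_i=L_iw_i.
\]
By \eqref{taylor}, this is the $i$-th equation of \eqref{eqw}, and the induction is complete.

Differentiating \eqref{taylor} with respect to $w_{i+1}$ gives, on $D_\delta$,
\[
\partial_{y_{i+1}}f_i(y^*+w)=w_{i+1}^{p_i-1}\Big(p_ih_i+w_{i+1}\partial_{w_{i+1}}h_i+\sum_{j=1}^i\frac{w_j}{w_{i+1}^{p_i-1}}\,\partial_{w_{i+1}}k_{ij}\Big).
\]
Here $w_{i+1}\neq0$ and $|w_j|/|w_{i+1}|^{p_i-1}=|\nu_j|\zeta^{-p_i}|w_{i+1}|$. For small $\delta$, the term $p_ih_i$ thus dominates in the bracket, and
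\begin{equation}\label{nondeg}
\partial_{y_{i+1}}f_i(y^*+w)\neq0\quad\text{in }D_\delta,\quad1\leq i\leq n-1.
\end{equation}

Finally, let $t_1:=t_0-\delta/2$ and extend $w$ by $0$. By (S4), $w$ is smooth on $[t_1,T]\times\R^N$, with support in $[t_1,t_0]\times\overline{B_r}$, and \eqref{eqw} holds on all of $(t_1,T)\times\Omega$. The function $L_nw_n-f_n(y^*+w)+f_n(y^*)$ is bounded and vanishes for $x\notin\omega$. We add it to the control of $y^*$. Then $y^*+w$ is a trajectory with one control and, by \eqref{nondeg}, every point of $D_{\delta/2}$ is regular for it. Proposition~\ref{pexit} is proved.
\cqfd

\section{Proof of Proposition~\ref{plocal} (local controllability)}\label{slocal}

Solving the equations successively for $y_2,\dots,y_n$ costs two derivatives at each step, and the control of $\bar y$ is only bounded. We first introduce spaces suited to this situation.

For an open set $O\subset\R\times\R^N$, let $\mathcal P^m(O)$ be the space of the $\varphi$ whose derivatives $\partial_t^k\partial_x^\alpha\varphi$, in the sense of distributions, are continuous for $2k+|\alpha|\leq m$. Convergence in $\mathcal P^m(O)$ means locally uniform convergence of these derivatives. By the chain rule, $\mathcal P^m(O)$ is stable under composition with smooth functions. By Ascoli's theorem, bounded subsets of $\mathcal H^m(O)$ are relatively compact in $\mathcal P^m(O)$. We define
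\begin{gather*}
X_{n+1}(O):=L^\infty_{\loc}(O),\\
X_i(O):=\left\{\varphi\in\mathcal P^{2(n-i)+1}(O);\ L_i\varphi\in X_{i+1}(O)\right\},\quad1\leq i\leq n.
\end{gather*}
Membership in these spaces is a local property. By \eqref{Lq}, for $i\leq n$ they are contained in $W^{2,1}_{q,\loc}(O)$ for all $q<\infty$.

\begin{lem}\label{lX}
\begin{itemize}
\item[(a)] $\mathcal P^{2(n-i)+2}(O)\subset X_i(O)$ for $1\leq i\leq n+1$.
\item[(b)] Let $i\leq n$ and $\varphi\in X_i(O)^k$. If $H$ is smooth on a neighborhood of the graph of $\varphi$, then $H(t,x,\varphi)\in X_i(O)$. In particular $X_i(O)$ is an algebra.
\item[(c)] Assume \eqref{triang}. Let $O\subset(0,T)\times\omega$, let $I\subset\R^n$ be a bounded open box, and let $f$ be smooth near $\overline O\times\overline I$. If $y:O\to I$ solves $Ly=f(y)+ue_n$ in $O$ with $u$ bounded, then $y_i\in X_i(O)$ for every $i$. Moreover $y_i$ lies in a bounded subset of $\mathcal H^{2(n-i)+1}(O)$ which depends on $(y,u)$ only through $\|u\|_{L^\infty}$.
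\end{itemize}
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{lX}.} Property (a) is clear for $i=n+1$. It follows by descending induction, since $L_i$ maps $\mathcal P^{m+2}$ into $\mathcal P^m$.

We also prove (b) by descending induction, noting that $X_{n+1}$ is an algebra. By (a), the coordinates $t$ and $x$ may be counted among the components $\varphi^a$ of $\varphi$. We have $H(\varphi)\in\mathcal P^{2(n-i)+1}$ and
\[
L_iH(\varphi)=\sum_a\partial_aH(\varphi)\,L_i\varphi^a-\sum_{a,b}\partial^2_{ab}H(\varphi)\,A_i\nabla\varphi^a\cdot\nabla\varphi^b.
\]
The factors $L_i\varphi^a$ are in $X_{i+1}$. All the other factors are in $\mathcal P^{2(n-i)}$, which is contained in $X_{i+1}$ by (a). Since $X_{i+1}$ is an algebra, $L_iH(\varphi)\in X_{i+1}$.

Let us prove (c). By \eqref{Lq}, all the $y_j$ are bounded in $\mathcal H^1$. Suppose that $y_1,\dots,y_{i+1}$ are bounded in $\mathcal H^{2(n-i)-1}$ for some $i\leq n-1$. By \eqref{triang}, so are $f_1(y),\dots,f_i(y)$. By \eqref{schauder}, $y_1,\dots,y_i$ are then bounded in $\mathcal H^{2(n-i)+1}$. This gives the bounds. Next, $y_n\in X_n$ because $L_ny_n$ is bounded. Suppose that $y_{i+1}\in X_{i+1}$. By (a), $y_1,\dots,y_i\in X_{i+1}$. By (b), $L_iy_i=f_i(y)\in X_{i+1}$, that is, $y_i\in X_i$.
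\cqfd

We turn to Proposition~\ref{plocal}. Let $\bar ue_n$ be the control of $\bar y$. Choose open cylinders
\[
Q_1\Subset Q_2\Subset Q_3\Subset(t_1,T)\times\omega
\]
around the regular point, and a bounded open box $I=I_1\times\dots\times I_n$ containing $\bar y(\overline{Q_3})$. We take them so small that $f$ is smooth and the $\partial_{y_{i+1}}f_i$ do not vanish near $\overline{Q_3}\times\overline I$. For $i\leq n-1$, the map
\[
(t,x,y_1,\dots,y_{i+1})\mapsto(t,x,y_1,\dots,y_i,f_i(t,x,y_1,\dots,y_{i+1}))
\]
is then a diffeomorphism from $Q_3\times I_1\times\dots\times I_{i+1}$ onto an open set $U_i$. Let $\Gamma_i:U_i\to I_{i+1}$ be the last component of its inverse.

It suffices to show that, if $y^{1,\ell}\to\bar y(t_1)$ in $L^\infty(\Omega)^n$, then $y^{1,\ell}$ can be steered to $\bar y(T)$ with one control for all large $\ell$.

\medskip
\textbf{Step 1: fictitious controls.} Apply Proposition~\ref{pfull} on $(t_1,T)$, with $G=Q_1$ and
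\begin{equation}\label{defF}
F(t,x,w):=f(t,x,\bar y+\pi_1w)-f(t,x,\bar y).
\end{equation}
For large $\ell$, the resulting $w$ satisfies $\|w\|_{L^\infty}\leq1$. So $z^\ell:=\bar y+w$ is a trajectory with $n$ controls from $y^{1,\ell}$ to $\bar y(T)$, such that $z^\ell\to\bar y$ uniformly and
\begin{equation}\label{eqz}
Lz^\ell=f(z^\ell)+\bar ue_n\quad\text{outside }\overline{Q_1}.
\end{equation}
For large $\ell$, $z^\ell(Q_3)\subset I$. Let $O:=Q_3\setminus\overline{Q_1}$. By Lemma~\ref{lX}(c), we have $\bar y_1\in X_1(Q_3)$ and $z_1^\ell\in X_1(O)$, and the sequence $(z_1^\ell)$ is bounded in $\mathcal H^{2n-1}(O)$. Consequently $z_1^\ell\to\bar y_1$ in $\mathcal P^{2n-1}(O)$.

\medskip
\textbf{Step 2: removal of the fictitious controls.} Let $\vartheta\in C_c^\infty(Q_2)$ be equal to $1$ near $\overline{Q_1}$. We define
\begin{gather}
\label{glue1}
y_1^\ell:=\bar y_1+(1-\vartheta)(z_1^\ell-\bar y_1)\quad\text{in }Q_3,\\
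\label{glue2}
y^\ell_{i+1}:=\Gamma_i(t,x,y_1^\ell,\dots,y_i^\ell,L_iy_i^\ell)\quad\text{in }Q_2,\quad1\leq i\leq n-1.
\end{gather}
We claim that, for large $\ell$, the function $y_i^\ell$ is well defined and belongs to $X_i(Q_2)$, and that its derivatives with $2k+|\alpha|\leq2(n-i)+1$ converge to those of $\bar y_i$ uniformly on $Q_2$.

For $i=1$ this follows from Step 1 and Lemma~\ref{lX}(b). Assume that it holds up to some index $i\leq n-1$. Then the arguments of $\Gamma_i$ in \eqref{glue2} converge to $(t,x,\bar y_1,\dots,\bar y_i,L_i\bar y_i)$ uniformly on $Q_2$, together with their derivatives of parabolic order at most $2(n-i)-1$. This limit takes its values on $\overline{Q_2}$ in a compact subset of $U_i$, and its image under $\Gamma_i$ is $\bar y_{i+1}$. Hence $y^\ell_{i+1}$ is defined for large $\ell$ and converges as claimed. All the arguments of $\Gamma_i$ are in $X_{i+1}(Q_2)$, by Lemma~\ref{lX}(a) and the definition of $X_i$. Lemma~\ref{lX}(b) gives $y^\ell_{i+1}\in X_{i+1}(Q_2)$, which proves the claim.

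By \eqref{glue2}, we have $L_iy_i^\ell=f_i(y^\ell)$ in $Q_2$ for $i\leq n-1$. Since $y_n^\ell\in X_n(Q_2)$, the function $L_ny_n^\ell$ is locally bounded in $Q_2$. On the open set $Q_2\setminus\supp\vartheta$ we have $y_1^\ell=z_1^\ell$. By \eqref{eqz}, \eqref{glue2} and induction, $y^\ell=z^\ell$ on that set. We may therefore extend $y^\ell$ by $z^\ell$ outside $Q_2$.

The difference $y^\ell-z^\ell$ has compact support in $Q_2$ and belongs to $W^{2,1}_q$ for all $q<\infty$. Thus $y^\ell$ solves \eqref{general}, with a control $u^\ell e_n$ which is bounded and equal to $\bar ue_n$ outside $\supp\vartheta$. It goes from $y^{1,\ell}$ to $\bar y(T)$, and Proposition~\ref{plocal} is proved.
\cqfd

\section{Proofs of Theorems~\ref{thmain} and~\ref{thtransfer}}\label{sfinal}

\noindent\textbf{Proof of Theorem~\ref{thtransfer}.} Let $t_1$ and $w$ be given by Proposition~\ref{pexit}, and set $\bar y:=y^*+w$. Then $\bar y(T)=y^*(T)$. Let $\eta$ be given by Proposition~\ref{plocal} for $\bar y$.

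Let $z$ be a trajectory with $n$ controls on $[0,T']$ from $y^0$ to $y^*(T')$. We continue it by
\[
z(t,x):=y^*(t,x)+\frac{t-T'}{t_1-T'}\,w(t_1,x),\quad t\in[T',t_1].
\]
Since $w(t_1)\in C_c^\infty(\omega)^n$, the function $Lz-f(z)$ is bounded and vanishes for $x\notin\omega$. Hence $z$ is a trajectory with $n$ controls on $[0,t_1]$ from $y^0$ to $\bar y(t_1)$. By Proposition~\ref{papprox}, one control steers $y^0$ at time $t_1$ to a state whose $L^\infty$ distance to $\bar y(t_1)$ is less than $\eta$. By Proposition~\ref{plocal}, one control then steers this state to $y^*(T)$ at time $T$.
\cqfd

\noindent\textbf{Proof of Theorem~\ref{thmain}.} System \eqref{cascade} corresponds to $f_i=g_i(y_{i+1})$ for $i<n$ and $f_n=0$. Condition \eqref{triang} holds, and \eqref{onto} is (i). Because of the recursive structure, the solutions of \eqref{general} exist on $[0,T]$ for every bounded $v$.

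Assume (i). To prove (ii), take $y^*=0$. To prove (iv), let $y^*$ be the given solution. Under the respective assumptions on the $g_i$, every point of $(0,T)\times\omega$ is of finite order for $y^*$. By Theorem~\ref{thtransfer}, it suffices to steer $y^0$ to $y^*(T/2)$ at time $T/2$ with $n$ controls.

Let $v^*$ be the control of $y^*$ in \eqref{general}, and divide $[0,T/2]$ into $n$ consecutive intervals. Suppose that, at the beginning of one of them, $y_j=y_j^*$ for all $j>i$. On this interval take $v_j=v_j^*$ for $j\neq i$. Then $y_j=y_j^*$ for $j>i$ on the whole interval, and
\[
L_i(y_i-y_i^*)=v_i-v_i^*.
\]
By the scalar case of Proposition~\ref{pfull} with $F=0$, we can choose $v_i$ so that $y_i=y_i^*$ at the end of the interval. Taking successively $i=n,n-1,\dots,1$, we get $y(T/2)=y^*(T/2)$. This proves (ii) and (iv).

To prove (iii), recall that each scalar equation $L_i\varphi=v_i\chi_\omega$ is approximately controllable in $L^2(\Omega)$ with bounded controls. This is the standard consequence, by duality, of the unique continuation property given by \eqref{carleman} below. By linearity it remains true when a fixed bounded source is added. Choose $v_n$ so that $y_n(T)$ is close to its target. Then $g_{n-1}(y_n)$ is a fixed source, and we choose $v_{n-1}$ so that $y_{n-1}(T)$ is close to its target, and so on. Thus (iii) holds with $n$ controls. By Proposition~\ref{papprox} with $t_1=T$, it holds with one control.

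Conversely, assume that some $g_i$ is not onto. Being continuous, it is bounded on one side, say $g_i\geq-M$ with $M\geq0$. The other case is symmetric. Let $\phi>0$ be the first Dirichlet eigenfunction of $-\dv(A_i\nabla\,\cdot)$, with eigenvalue $\lambda>0$ and $\int_\Omega\phi=1$. If $y_i^0$ is a constant $R$, then, for every control,
\[
\int_\Omega y_i(T)\phi\,dx\geq e^{-\lambda T}R-MT.
\]
Given any target, for large $R$ the reachable states stay at $L^2$ distance at least $1$ from it. Hence (ii), (iii) and (iv) all fail.
\cqfd

Theorem~\ref{thtransfer} also applies to systems without a recursive structure.

\begin{cor}\label{cor}
Let $f$ be of class $C^\infty$ and satisfy \eqref{triang} and \eqref{onto}, and assume that the functions in \eqref{onto} are nowhere flat. Let $y^*$ be a trajectory with one control on $[0,T]$. There is $\eta>0$ such that every $y^0$ with $\|y^0-y^*(0)\|_{L^\infty}<\eta$ can be steered to $y^*(T)$ at time $T$ with one control. If $f$ is globally Lipschitz in $y$, uniformly in $(t,x)$, one can take $\eta=+\infty$.
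\end{cor}

\noindent\textbf{Proof of Corollary~\ref{cor}.} Apply Proposition~\ref{pfull} on $(0,T/2)$ with $G=(0,T/2)\times\omega$ and with $F$ given by \eqref{defF} for $\bar y=y^*$. In the globally Lipschitz case, omit $\pi_1$. We obtain a trajectory with $n$ controls from $y^0$ to $y^*(T/2)$, and Theorem~\ref{thtransfer} concludes.
\cqfd

\begin{rem}
Property (ii) also holds for the couplings $g_i(s)=|s|^{p_i-1}s$ with arbitrary real $p_i\geq1$, which need not be smooth at $0$. Indeed, set $w_1:=e^{-\Phi}$ and $w_{i+1}:=g_i^{-1}(L_iw_i)$. By Lemma~\ref{lsymbol} and (S2), each $w_i$ is of the form $\pm e^{-\kappa\Phi}a$ with $\kappa>0$ and $a$ elliptic. As $w_i\neq0$ in $D_\delta$, every point of $D_\delta$ is regular for $w$. So the conclusion of Proposition~\ref{pexit} holds for $y^*=0$, and the rest of the proof is unchanged.
\end{rem}

\appendix
\section{Proof of Proposition~\ref{pfull}}\label{app}

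We follow the duality method of Fursikov and Imanuvilov \cite{FI}. Bounded controls are then obtained by a cut-off argument, in the spirit of \cite{BGP}.

Choose $a<b$ and an open ball $B$ such that $K:=[a,b]\times\overline B\subset G$. Let
\begin{gather*}
\gamma(t):=\frac1{(t-a)(b-t)},\qquad L_i^*\varphi:=-\varphi_t-\dv(A_i\nabla\varphi),\\
\mathcal V:=L^2(a,b;H^2(\Omega)\cap H_0^1(\Omega))\cap H^1(a,b;L^2(\Omega)).
\end{gather*}
We write $\|\cdot\|$ for the $L^2$ norm on $(a,b)\times\Omega$. We use the Carleman estimate of \cite[Chapter 1, Lemma 1.2]{FI} in the following form. There are a positive function $\beta\in C^2(\overline\Omega)$ and $s_0,C>0$ such that, for all $s\geq s_0$, all $i$ and all $\varphi\in\mathcal V$, with $\rho:=e^{s\gamma\beta}$,
\begin{equation}\label{carleman}
\|(s\gamma)^{3/2}\rho^{-1}\varphi\|^2\leq C\left(\|\rho^{-1}L_i^*\varphi\|^2+\|(s\gamma)^{3/2}\rho^{-1}\chi_B\varphi\|^2\right).
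\end{equation}
The same $\beta$ serves for all the operators. Indeed $\beta=e^{2\lambda\|\psi\|_\infty}-e^{\lambda\psi}$, where $\psi$ depends only on $\Omega$ and $B$ and $\lambda$ is any large enough number.

\medskip
\textbf{Step 1: the linear problem.} For $\varphi\in\mathcal V^n$, let
\[
J\varphi:=\left(\rho^{-1}L^*\varphi,\ (s\gamma)^{3/2}\rho^{-1}\chi_B\varphi\right).
\]
Let $g$ be such that $\rho g\in L^2$. Since $\gamma$ is bounded from below, \eqref{carleman} gives
\[
\Big|\iint g\cdot\varphi\Big|\leq Cs^{-3/2}\|\rho g\|\,\|J\varphi\|,
\]
with $C$ independent of $s$. By the Riesz theorem, there is a unique $(W,V)$ in the closure of $J(\mathcal V^n)$ such that $\iint g\cdot\varphi=\iint(W,V)\cdot J\varphi$ for all $\varphi\in\mathcal V^n$. It depends linearly on $g$. Set
\[
\Theta g:=\rho^{-1}W,\qquad v:=-(s\gamma)^{3/2}\rho^{-1}\chi_BV.
\]
Then $v\in L^2$ is supported in $K$, and
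\begin{equation}\label{small}
\|\rho\,\Theta g\|\leq Cs^{-3/2}\|\rho g\|.
\end{equation}
Moreover $\iint\Theta g\cdot L^*\varphi=\iint(g+v)\cdot\varphi$ for all $\varphi\in\mathcal V^n$. This means that $\Theta g$ solves $L\Theta g=g+v$ with Dirichlet boundary conditions and vanishes at $t=a$ and at $t=b$.

\medskip
\textbf{Step 2: controls in $L^2$.} Let $\hat w$ be the solution with initial datum $w^0$ and no control. It satisfies $\|\hat w\|_{L^\infty}\leq C\|w^0\|_{L^\infty}$. Let $\theta\in C^\infty(\R)$ be equal to $1$ near $(-\infty,a]$ and to $0$ near $[b,+\infty)$. Define
\[
g(\xi):=F(\theta\hat w+\xi)-\theta F(\hat w)-\theta'\hat w.
\]
The function $g(0)$ vanishes for $t$ near $a$ and near $b$, so that $\|\rho g(0)\|\leq C_s\|w^0\|_{L^\infty}$. If $\Lambda$ is a Lipschitz constant of $F$, then $|g(\xi)-g(\xi')|\leq\Lambda|\xi-\xi'|$. By \eqref{small}, we can fix $s$ so large that $\xi\mapsto\Theta g(\xi)$ is a contraction for the norm $\|\rho\xi\|$.

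Let $\xi$ be its fixed point, extended by $0$ for $t\notin[a,b]$. Then $w:=\theta\hat w+\xi$ solves $Lw=F(w)+v$ for some $v\in L^2$ supported in $K$, and
\[
w(t_1)=w^0,\qquad w(t_2)=0,\qquad\|w\|_{L^2((t_1,t_2)\times\Omega)}\leq C\|w^0\|_{L^\infty}.
\]

\medskip
\textbf{Step 3: bounded controls.} Outside $K$ we have $|Lw|\leq\Lambda|w|$. Finitely many applications of \eqref{Lq} and of the parabolic Sobolev embeddings give, on each compact subset of $G\setminus K$,
\[
|w|+|\nabla w|\leq C\|w^0\|_{L^\infty}.
\]
Let $\vartheta\in C_c^\infty(G)$ be equal to $1$ near $K$, and set $\tilde w:=(1-\vartheta)w$. Then $L\tilde w=F(\tilde w)+\tilde v$, where
\[
\tilde v_i:=(1-\vartheta)F_i(w)-F_i((1-\vartheta)w)-(L_i\vartheta)w_i+2A_i\nabla\vartheta\cdot\nabla w_i.
\]
The function $\tilde v$ is supported in a fixed compact subset of $G\setminus K$, and therefore $\|\tilde v\|_{L^\infty}\leq C\|w^0\|_{L^\infty}$. Since $F$ is globally Lipschitz, the Cauchy problem is well posed in $L^2$ and in $L^\infty$. By uniqueness, $\tilde w$ is its bounded solution, and Gronwall's lemma gives $\|\tilde w\|_{L^\infty}\leq C\|w^0\|_{L^\infty}$. Finally $\tilde w(t_1)=w^0$ and $\tilde w(t_2)=0$, which proves Proposition~\ref{pfull}.
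\cqfd

\begin{thebibliography}{99}

\bibitem{BGP} O.~Bodart, M.~Gonz\'alez-Burgos and R.~P\'erez-Garc\'{\i}a, Existence of insensitizing controls for a semilinear heat equation with a superlinear nonlinearity, \emph{Comm. Partial Differential Equations} 29 (2004), 1017--1050.

\bibitem{C92} J.-M.~Coron, Global asymptotic stabilization for controllable systems without drift, \emph{Math. Control Signals Systems} 5 (1992), 295--312.

\bibitem{CF} J.-M.~Coron and A.~V.~Fursikov, Global exact controllability of the 2D Navier-Stokes equations on a manifold without boundary, \emph{Russian J. Math. Phys.} 4 (1996), 429--448.

\bibitem{CGR} J.-M.~Coron, S.~Guerrero and L.~Rosier, Null controllability of a parabolic system with a cubic coupling term, \emph{SIAM J. Control Optim.} 48 (2010), 5629--5653.

\bibitem{CG} J.-M.~Coron and J.-P.~Guilleron, Control of three heat equations coupled with two cubic nonlinearities, \emph{SIAM J. Control Optim.} 55 (2017), 989--1019; arXiv:1611.08158.

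\bibitem{CL} J.-M.~Coron and P.~Lissy, Local null controllability of the three-dimensional Navier-Stokes system with a distributed control having two vanishing components, \emph{Invent. Math.} 198 (2014), 833--880.

\bibitem{D} E.~B.~Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.

\bibitem{FI} A.~V.~Fursikov and O.~Yu.~Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{GBPG} M.~Gonz\'alez-Burgos and R.~P\'erez-Garc\'{\i}a, Controllability results for some nonlinear coupled parabolic systems by one control force, \emph{Asymptot. Anal.} 46 (2006), 123--162.

\bibitem{GBdT} M.~Gonz\'alez-Burgos and L.~de Teresa, Controllability results for cascade systems of $m$ coupled parabolic PDEs by one control force, \emph{Port. Math.} 67 (2010), 91--113.

\bibitem{KP} V.~I.~Korobov and S.~S.~Pavlichkov, Global properties of the triangular systems in the singular case, \emph{J. Math. Anal. Appl.} 342 (2008), 1426--1439.

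\bibitem{LSU} O.~A.~Ladyzhenskaya, V.~A.~Solonnikov and N.~N.~Ural'tseva, \emph{Linear and Quasilinear Equations of Parabolic Type}, Translations of Mathematical Monographs 23, American Mathematical Society, 1968.

\bibitem{LB} K.~Le Balc'h, Null-controllability of two species reaction-diffusion system with nonlinear coupling: a new duality method, \emph{SIAM J. Control Optim.} 57 (2019), 2541--2573; arXiv:1802.09187.

\bibitem{LBT} K.~Le Balc'h and T.~Takahashi, Null-controllability of cascade reaction-diffusion systems with odd coupling terms, arXiv:2212.07647.

\bibitem{LM} C.-G.~Lefter and E.-A.~Melnig, Internal controllability of parabolic systems with star and tree like couplings, arXiv:2112.01384.

\bibitem{dT} L.~de Teresa, Insensitizing controls for a semilinear heat equation, \emph{Comm. Partial Differential Equations} 25 (2000), 39--72.

\end{thebibliography}

\end{document}
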